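# Values of Robust POMDPs: An Exact Characterization for Four Reward Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

In a robust partially observable Markov decision process (RPOMDP), a partially informed agent plays against an environment that picks transition probabilities from given polytopes. Latha, Reji, Žikelić and Krishna recently showed that discounted values of RPOMDPs are computable, and that the threshold problems for total and long-run average reward are undecidable. We ask *which real numbers are values of finite RPOMDPs with rational data*. We answer this exactly in their model, where strategies depend on observations only.

First, the expected discounted values are the reals for which a lower bound within $2^{-n}$ can be certified in nondeterministic time $2^{O(n)}$. Second, the long-run average values are the reals whose left cut is $\Sigma^1_2$, and the threshold problems are $\Sigma^1_2$-complete. This holds for expectation, mean-variance, CVaR and entropic risk. Third, the expected finite-horizon values are the real algebraic numbers, and the finite expected total-reward values are the nonnegative left-c.e. reals. Finally, every real that can be approximated in space $n^{o(1)}$, such as $\pi$, is already the discounted value of a finite POMDP.

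## 1 Introduction

Partially observable Markov decision processes (POMDPs) describe an agent that controls a stochastic system without seeing its state. Robust POMDPs [3, 4] add an adversarial environment, which accounts for transition probabilities that are known only approximately. Latha et al. [1] proved that $(s,a)$-rectangular polytopic RPOMDPs are equivalent to partially observable stochastic games (POSGs), for four reward objectives and every law-invariant risk measure.

Under full observation, the finite expected values of these models are rational. Under partial observation much less is known. Discounted values can be approximated using the first-order theory of the reals, and comparing a total or average value with a threshold is at least as hard as the halting problem [1]. These facts do not say what kind of number a value is. Is every computable real a discounted value? Does an oracle for the halting problem suffice to approximate an average value, as it does for POMDPs [5]?

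We determine the set of values for each objective (Table 1), and both questions have a negative answer. All three infinite-horizon results come from one construction. It forces a single agent to behave like two deterministic players who cannot communicate. Two such players can be examined on a computation of length $2^{O(n)}$ in only $n$ rounds.

We make the following contributions.

1. *Discounted values.* For every rational discount factor, we characterize the expected discounted values by nondeterministic exponential time. This gives unconditional lower bounds for approximating the value of one fixed RPOMDP.
2. *Average values.* We characterize the long-run average values by the second level of the analytical hierarchy. This replaces the undecidability result of [1] by $\Sigma^1_2$-completeness.
3. *The remaining cases.* We characterize finite-horizon and total-reward values. We also place the discounted values of POMDPs between space $n^{o(1)}$ and polynomial space.

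## 2 Preliminaries

We write $\Delta(Y)$ for the distributions on a finite set $Y$. For a finite or infinite sequence $y$ of integers, $\mathrm{val}_B(y)=\sum_{k\ge1}y_kB^{-k}$. The class $\mathsf{NE}$ is nondeterministic time $2^{O(n)}$.

### 2.1 Robust POMDPs

**RPOMDPs.** We use the model of [1]. An RPOMDP $\mathcal M$ has finite sets $S$ of states and $A$ of actions, an initial state, and rewards $r\colon S\times A\times S\to\mathbb Q$. Its uncertainty set is $\mathcal P=\prod_{s,a}\mathcal P(s,a)$, where each $\mathcal P(s,a)\subseteq\Delta(S)$ is the convex hull of finitely many rational points. Every state has an observation in a finite set $\mathcal O_{\mathsf a}$ for the agent, and one in a finite set $\mathcal O_{\mathsf e}$ for the environment. If $\mathcal P$ is a singleton, $\mathcal M$ is a POMDP.

**Semantics.** Strategies are maps $\sigma\colon\mathcal O_{\mathsf a}^+\to\Delta(A)$ and $\pi\colon\mathcal O_{\mathsf e}^+\to\mathcal P$. Consider a prefix that ends in $s$ and has observation histories $h^{\mathsf a}$ and $h^{\mathsf e}$. It continues with $a,s'$ with probability
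$$\sigma(h^{\mathsf a})(a)\cdot\pi(h^{\mathsf e})(s,a)(s').$$

**Remark 1 (Strategies).** Two features of this definition matter. The agent is not told its own earlier actions, unless its observations reveal them. The environment chooses a distribution for every state, so it can react to the current state, but it remembers only its observations.

### 2.2 Reward Objectives and Risk Measures

If $r_t$ is the reward of step $t$, the four objectives are
$$\mathsf{Tot}_N=\sum_{t<N}r_t,\quad \mathsf{Tot}=\sum_{t\ge0}r_t,\quad \mathsf{Disc}_\gamma=\sum_{t\ge0}\gamma^tr_t,\quad \mathsf{LimAvg}=\liminf_n\tfrac1n\mathsf{Tot}_n .$$
For $\mathsf{Tot}$, rewards are nonnegative. For a function $\Psi$ of the law of an objective $X$, the value is
$$\mathsf{Val}_{\mathcal M}(\Psi,X)=\sup_\sigma\inf_\pi\Psi(\mathcal L^{\sigma,\pi}_X).$$
The threshold problems ask whether the value is $\ge c$, or $>c$, for a rational $c$.

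The *standard risk measures* are $\mathbb E$ and
$$\mathsf{MV}_\lambda=\mathbb E X-\lambda\,\mathsf{Var}X,\quad \mathsf{CVaR}_\alpha=\sup_\eta\bigl(\eta-\tfrac1\alpha\mathbb E(\eta-X)^+\bigr),\quad \mathsf{ERisk}_\theta=\tfrac1\theta\log\mathbb E e^{\theta X},$$
with rational $\lambda\ge0$, $\alpha\in(0,1)$ and $\theta\ne0$. They commute with adding a constant, and they are continuous under bounded pointwise convergence.

Let $\mathsf{Ber}_v(p)$ be the law with mass $p$ at $v$ and mass $1-p$ at $0$. Following [1], $\Psi$ has a *monotone Bernoulli profile* if, for some rational $v>0$, the function $\beta(p)=\Psi(\mathsf{Ber}_v(p))$ is nondecreasing on $[0,1]$ and not constant on $(0,1)$. The standard risk measures have monotone profiles, given by explicit continuous and computable formulas [1, Section 5.1].

## 3 Classes of Real Numbers

A set of numbers or sequences is $\Sigma^1_2$ if it has a definition $\exists Z\,\forall f\,\varphi$, where $Z$ and $f$ range over infinite sequences and $\varphi$ is arithmetical. We use two standard facts [6, Chapter 16]. The class is closed under number quantifiers. Every $\Sigma^1_2$ definition of a set $C\subseteq\{0,1\}^\omega$ can be effectively put in the form
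$$w\in C\iff \exists Z\in\{0,1\}^\omega\ \forall f\in\mathbb N^\omega\ \exists m\colon\ R(w|_m,Z|_m,f|_m),\tag{1}$$
where $R$ is decidable and $|_m$ denotes the prefix of length $m$.

**Definition 1.** A real $x$ is

- *left-$\mathsf{NE}$* if some nondeterministic machine, on input $1^n$, runs in time $2^{O(n)}$, outputs only rationals $\le x$, and on some run outputs a rational $\ge x-2^{-n}$;
- *left-c.e.* if $\{q\in\mathbb Q:q<x\}$ is computably enumerable;
- *left-$\Sigma^1_2$* if $\{q\in\mathbb Q:q<x\}$ is $\Sigma^1_2$.

Each class is closed under increasing rational affine maps. The first is the exponential-time analogue of Ko's left-NP reals [7].

> **Value problem.** For a reward objective $X$ and a risk measure $\Psi$, determine the set of numbers $\mathsf{Val}_{\mathcal M}(\Psi,X)$, where $\mathcal M$ ranges over all RPOMDPs.

## 4 Examining the Agent

We now construct RPOMDPs in which the environment checks a computation held by the agent. Full proofs for this section and the next are in the Appendix.

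### 4.1 From Strategies to Tables

We describe an uncertainty set by listing distributions that span it, called *moves*. Choosing a point of the set amounts to randomizing over moves.

**Definition 2 (Examination).** An *examination* is an RPOMDP with a finite set $Q$ of *questions*, in which the environment has a single observation. The agent's actions are called *answers*. In step $0$, a move of the environment selects one of finitely many *modes*. Round $n\ge1$ then has three steps.

- In step $3n-2$, a move of the environment produces a question. The agent's action is ignored.
- In step $3n-1$, the agent observes the question and gives an answer, which is stored in the state.
- In step $3n$, the agent answers again. If the two answers differ, there is a *disagreement* and the play enters a sink. Otherwise the mode processes the answer, and either starts the next round or ends in a sink.

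The environment has no choice in the last two steps of a round. Apart from the questions, the agent always observes the same blank symbol.

A *table* is a map $F\colon Q^+\to A$. We identify it with the deterministic strategy that answers $F(q_1\cdots q_n)$ twice in round $n$ and plays a fixed action in all other steps. A *script* is an environment strategy that plays a fixed sequence of moves. We realize the random transitions by independent seeds, called the model's *coins*.

**Lemma 1 (Rounding).** For every agent strategy $\sigma$ there is a table $F$ with the following property. Say that round $n$ *deviates* if its two answers are not both $F(q_1\cdots q_n)$. Against any script, and given the model's coins and all earlier answers, a deviating round is a disagreement with probability at least $1/2$.

Thus randomizing does not help the agent if disagreements are costly enough.

### 4.2 From Tables to Computations

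Let $D$ be a finite alphabet. A *claim* is a pair $(y,z)$ with $y\in D^\omega$ and $z\colon\{0,1\}^+\to\{0,1\}$. Its *record* along $u\in\{0,1\}^m$, for $m\ge1$, is the word
$$\bigl(y_k,\ u_k,\ z(u_1\cdots u_k)\bigr)_{1\le k\le m}.$$
Fix a language $P$ of such words. A claim is *correct to depth $n$* if all its records of length at most $n$ belong to $P$.

In the next lemma, every question carries a bit, both bits occur, and every answer *shows* a pair in $D\times\{0,1\}$. A table *presents* $(y,z)$ to depth $n$ if, for all $m\le n$, its answer to any $m$ questions with bits $u$ shows $(y_m,z(u))$.

A *test* is a mode in which the environment decides which round is the last, if any. A test that ends has a *score* in $\{-1,0,1\}$. A table *fails in round $m$* if some script ends a test in round $m$ with score $-1$ surely.

**Lemma 2 (Tests).** From an $\mathsf{NE}$ machine for $P$ and its time bound, one can compute questions, answers and finitely many tests such that the following hold for all $n\in\mathbb N\cup\{\infty\}$.

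(a) Every claim that is correct to depth $n$ is presented to depth $n$ by a table with this property: against every environment strategy, and given its moves, a test that ends by round $n$ has expected score $0$.

(b) Every table either fails in some round $m\le n$, or presents to depth $n$ a claim that is correct to depth $n$.

The questions spell two addresses in a computation tableau, and the agent must report both cells. The difficulty is to keep each reported cell independent of the other address, although the environment can react to anything stored in the state. We change one letter of one address by a fair coin and erase the outcome from the state at once. The environment then bets that the cell reported for the *other* address reveals the coin.

## 5 The Value Landscape

**Table 1.** Values of RPOMDPs under the expectation. The last row holds for every standard risk measure.

| Objective | Shown in [1] | The finite values are exactly |
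|---|---|---|
| $\mathsf{Tot}_N$, over all $N$ | thresholds decidable | the real algebraic numbers (Thm. 1) |
| $\mathsf{Tot}$ | thresholds undecidable | the nonnegative left-c.e. reals (Thm. 1) |
| $\mathsf{Disc}_\gamma$, for each $\gamma$ | values computable | the left-$\mathsf{NE}$ reals (Thm. 2) |
| $\mathsf{LimAvg}$ | thresholds undecidable | the left-$\Sigma^1_2$ reals (Thm. 3) |

### 5.1 Finite-horizon and total reward

**Theorem 1.** (a) The numbers $\mathsf{Val}_{\mathcal M}(\mathbb E,\mathsf{Tot}_N)$ are exactly the real algebraic numbers. (b) The finite numbers $\mathsf{Val}_{\mathcal M}(\mathbb E,\mathsf{Tot})$ are exactly the nonnegative left-c.e. reals.

*Proof sketch.* For (a), the environment makes the agent toss several coins with the same bias, and the rewards evaluate a polynomial at that bias. For (b), the agent names a rational and is paid only after it has been enumerated below the target.

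### 5.2 Discounted-sum reward

**Theorem 2.** For every rational $\gamma\in(0,1)$, the numbers $\mathsf{Val}_{\mathcal M}(\mathbb E,\mathsf{Disc}_\gamma)$ are exactly the left-$\mathsf{NE}$ reals.

*Proof sketch.* A strategy for the first $O(n)$ steps certifies a lower bound. Conversely, the agent announces a number digit by digit in a large base $B$ and is paid that number. Overstating it from digit $n$ on gains $O(B^{-n})$, whereas a test failed in round $n$ costs a multiple of $\gamma^{3n}$.

**Corollary 1.** For every rational $\gamma\in(0,1)$ and every $k\ge1$, there is a fixed RPOMDP whose expected discounted value cannot be approximated within $\varepsilon$ in deterministic time $O(\varepsilon^{-k})$.

### 5.3 Long-run average reward

**Theorem 3.** Let $\Psi$ have a monotone Bernoulli profile.

(a) Both threshold problems for $\Psi$ and $\mathsf{LimAvg}$ are $\Sigma^1_2$-hard, for a fixed rational threshold.

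(b) If $\Psi$ is a standard risk measure, both problems are $\Sigma^1_2$-complete, and the numbers $\mathsf{Val}_{\mathcal M}(\Psi,\mathsf{LimAvg})$ are exactly the left-$\Sigma^1_2$ reals.

*Proof sketch.* The tests commit the agent to one sequence $Z$ in (1). The environment is chosen after the agent's strategy, so it can reply with a sequence $f$ that depends on all of $Z$. Each $m$ at which $R$ is false triggers a long stretch of zero rewards.

**Corollary 2.** Table 1 also holds for the alternating-control POSGs of [1]. Its last three rows also hold for RPOMDPs whose agent is restricted to deterministic strategies.

A deterministic agent can recompute its own earlier actions. So the second statement does not depend on whether the agent is told them.

### 5.4 Without uncertainty

A real $x$ is *approximable in space $s(n)$* if some machine, on input $1^n$ and with work space $s(n)$, writes an integer within $1$ of $2^nx$ on a write-only tape.

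**Theorem 4 (POMDPs).** Fix a rational $\gamma\in(0,1)$. Every real that is approximable in space $n^{o(1)}$ is the expected discounted value of a POMDP. Every such value is approximable in polynomial space. Both statements hold whether or not the agent is told its earlier actions.

*Proof sketch.* Chance selects a digit position, and the agent names the digit. A finite-state referee then verifies it, with the agent reciting the referee's work tape. Hidden states impose a quadratic fine that vanishes exactly when the recitation is faithful.

Division and iterated sums and products of integers are computable in logarithmic space [8]. Hence power series and Newton's method approximate $\pi$, $e$, $\log2$ and every real algebraic number in polylogarithmic space. Each of these numbers is therefore the value of a finite rational POMDP with discount factor $1/2$.

## 6 Related Work

The closest work is [1], whose model and Bernoulli profiles we use. A companion equivalence for $\omega$-regular objectives appears in [2]. Undecidability for POMDPs is due to [9, 10]. Finite-memory strategies are approximately optimal for long-run average POMDPs [5], so their values are left-c.e. Theorem 3 shows how far robustness moves this bound. Suilen and Pérez [11] classify discounted fully observable robust MDPs, and prove co-r.e.-completeness for static non-rectangular uncertainty. Lehrer, Solan and Solan [12] characterize the value of an MDP as a function of the discount factor. We know of no earlier characterization of the numbers that are values of RPOMDPs.

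Several of our tools have precedents. Koller and Megiddo [13] showed that imperfect recall causes hardness and irrational solutions, and Theorem 1(a) is in that spirit. Chatterjee and Doyen [14] relate deterministic and action-invisible strategies for qualitative objectives, and the device of asking for an action twice comes from that setting. Examining two isolated players on a computation is classical [15, 16, 17], as is the use of tilings for hardness in the analytical hierarchy [18]. What Lemma 2 adds is a way to enforce this isolation on a single agent, at zero expected cost, against an environment that can react to the state.

Theorem 4 combines computations recited to a finite-state verifier [9], games against nature [19], and the classical squared-difference test for probabilistic automata [20].

## 7 Conclusion

We determined the expected values of RPOMDPs for all four reward objectives, and the long-run average values for all four standard risk measures.

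Three questions remain. We have not characterized discounted values under the nonlinear risk measures. For POMDPs, Theorem 4 leaves a gap between space $n^{o(1)}$ and polynomial space. Finally, Lemma 1 fails for randomized agents that are told their own actions, and we do not know the exact sets of values for such agents.

## Overview of the Appendix

- **A. Proofs for Section 4.** Rounding (A.1) and the tests (A.2).
- **B. Proofs for Section 5.** Finite-horizon and total reward (B.1), discounted reward (B.2), average reward (B.3), the corollaries (B.4), and POMDPs (B.5).

Rewards that are not mentioned are $0$.

## A Proofs for Section 4

### A.1 Proof of Lemma 1

The agent's observation histories in steps $3n-1$ and $3n$ are determined by $\mathbf q=q_1\cdots q_n$. So $\sigma$ draws the two answers from distributions $p$ and $p'$ that depend only on $\mathbf q$. Given $\mathbf q$, the draws are independent of each other, of earlier answers, and of the model's coins.

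Let $F(\mathbf q)$ maximize $p$. Every other answer $a$ has $p(a)\le\frac12\le1-p(a)$. Hence
$$\sum_{a\ne F(\mathbf q)}p(a)p'(a)\ \le\ \sum_a(1-p(a))\,p'(a).$$
The left side is the probability of deviating without a disagreement. The right side is the probability of a disagreement. ∎

Below we compare $\sigma$ and $F$ by running both against the same script with the same coins. The two plays coincide until the first deviating round.

### A.2 Proof of Lemma 2

**Step 1: tilings.** Take a nondeterministic one-tape machine for $P$ with running time $2^{O(m)}$. Choose $b\ge3$ so that it uses at most $b^m-2$ cells on inputs of length $m\ge1$.

Spread a record of length $m$ over cells $0,\dots,b^m-1$. Its $k$-th letter goes in cell $b^{k-1}$, the first and last cells hold end markers, and all other cells are blank. Let $\mathcal T$ start in cell $0$, move the letters together, and run the machine for $P$. Then $\mathcal T$ stays between the markers and halts within $c^m$ steps, for a suitable integer $c$.

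The standard encoding of computations by Wang tiles [21] gives a finite tile set with the following property. The record is in $P$ if and only if the $b^m\times c^m$ rectangle has a tiling that meets three *boundary conditions*:

- the bottom edges spell the initial configuration of $\mathcal T$;
- the top edges contain no non-accepting state;
- the side edges have a fixed neutral colour.

**Step 2: labelled trees.** Let $\Gamma=\{0,1\}\times\{0,\dots,b-1\}\times\{0,\dots,c-1\}$. We read an *address* in $\Gamma^m$ as a triple $(u,i,j)$, with $u\in\{0,1\}^m$, a column $i<b^m$ and a row $j<c^m$. Numbers are written least significant digit first.

A *label* consists of a letter of $D$, a bit and a tile. Let $\Lambda$ be the set of labels. A map $W\colon\Gamma^+\to\Lambda$ is *sound to depth $n$* if all addresses $(u,i,j)$ and $(u',i',j')$ of a common length $m\le n$ satisfy these conditions.

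1. Their labels have the same letter of $D$. If $u=u'$, they also have the same bit.
2. If $u=u'$ and the two cells are adjacent, their tiles match.
3. The tile at $(u,i,j)$ meets the boundary conditions. For $j=0$ and $i=b^{k-1}$, the required tape symbol is formed from $u_k$ and from the letter and bit that label the length-$k$ prefix of this address.

A deterministic finite automaton can check these conditions while reading the two addresses and the labels of their prefixes. Indeed, equality and the successor relation are synchronous regular relations. Also, $i=b^{k-1}$ means that the $k$-th column digit is $1$ and all others are $0$, so the automaton stores the required symbol when it reads that digit.

By condition 1, a sound $W$ defines $y_m$ and $z(u)$ for all $m\le n$ and $u\in\{0,1\}^m$. By conditions 2 and 3, this claim, extended arbitrarily, is correct to depth $n$. Conversely, every claim correct to depth $n$ comes from a sound $W$: choose one tiling for each record.

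**Step 3: the tests.** Identify $\Gamma$ with $\{0,\dots,|\Gamma|-1\}$. Let $Q=\Gamma^2$ and $A=\Lambda^2\times\{0,1\}$. A sequence of $m$ questions is a pair $(\alpha_1,\alpha_2)$ of addresses of length $m$. Let $\mathrm{par}(\alpha_1,\alpha_2)$ be the sum of all their letters modulo $2$.

A question carries the $u$-component of its first letter. An answer $(\ell_1,\ell_2,e)$ shows the letter and bit of $\ell_1$. In each test, the move that produces a question also declares whether the round is the last.

*The direct test.* The environment chooses all questions. Let $(\ell_1,\ell_2,e)$ be the last answer. The score is $0$ if all of the following hold, and $-1$ otherwise:

- $e=\mathrm{par}(\alpha_1,\alpha_2)$;
- $\ell_1=\ell_2$ if $\alpha_1=\alpha_2$;
- the automaton of Step 2 accepts the addresses with the labels given during the play.

*The coin tests.* There is one for each $k\in\{1,2\}$ and each $\chi\colon\Lambda\to\{0,1\}$. The environment chooses the questions, except that once it may name two questions, of which a fair coin selects one. The two must agree in component $k$, and their other components must be consecutive integers. The test may end only in or after the round of this toss. The score is $-1$ if the last answer has $\chi(\ell_k)=e$, and $+1$ otherwise.

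Between rounds, the state of a coin test records only $k$, $\chi$, and whether the coin has been tossed.

**Step 4: proof of (a).** Take a sound $W$ for the claim and set
$$F(\alpha_1,\alpha_2)=\bigl(W(\alpha_1),\,W(\alpha_2),\,\mathrm{par}(\alpha_1,\alpha_2)\bigr).$$
This table presents the claim. Every direct test that ends by round $n$ has score $0$.

In a coin test, the environment's choice depends only on the time, the current state and the agent's current action. Whenever it has a choice, the state is determined by its earlier moves and the action is fixed. So its sequence of moves is independent of the coin.

Fix such a sequence that ends the test. The two outcomes of the coin give the same $\alpha_k$, hence the same $\ell_k$, and they give opposite parities. One outcome scores $+1$ and the other $-1$.

**Step 5: proof of (b).** Let $F=(F_1,F_2,F_3)$ fail in no round $m\le n$. By the direct tests, $F_3=\mathrm{par}$ and $F_1(\alpha,\alpha)=F_2(\alpha,\alpha)$ at all these depths. Call this common label $W(\alpha)$.

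Let $\alpha_2$ and $\alpha_2'$ differ in a single letter, by exactly one. Suppose that $F_1(\alpha_1,\alpha_2)\ne F_1(\alpha_1,\alpha_2')$. Choose $\chi$ to map these two labels to $\mathrm{par}(\alpha_1,\alpha_2)$ and $\mathrm{par}(\alpha_1,\alpha_2')$, respectively. The coin test for $k=1$ and $\chi$, with the toss at the differing letter, then scores $-1$ on both outcomes. This contradicts the assumption on $F$.

Such changes connect $\Gamma^m$, so $F_1(\alpha_1,\alpha_2)=W(\alpha_1)$. Symmetrically, $F_2(\alpha_1,\alpha_2)=W(\alpha_2)$. The direct tests now say that $W$ is sound to depth $n$. By Step 2, $F$ presents a claim that is correct to depth $n$. ∎

## B Proofs for Section 5

### B.1 Proof of Theorem 1

**(a) Values are algebraic.** The expectation of $\mathsf{Tot}_N$ is a rational polynomial in finitely many strategy parameters, which range over rational polytopes. So the value is first-order definable in the real field without parameters. By quantifier elimination [22], it is algebraic and can be computed from $\mathcal M$ and $N$.

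**Algebraic numbers are values.** The values are closed under increasing rational affine maps, and an algebraic number $x$ is a simple root of its minimal polynomial. We may therefore assume that $x\in(0,1)$ is a root of a rational polynomial $g(t)=\sum_{k\le d}c_kt^k$ with $g'\ge1$ on $[0,1]$. Put
$$\tilde g(t_1,\dots,t_d)=\sum_kc_k\,t_1\cdots t_k,\qquad L=\sum_kk|c_k|.$$

The agent has one observation and plays a bit in each of steps $1,\dots,d$. These bits are independent, with means $t_1,\dots,t_d$ of its choice. In step $0$ the environment selects one of the multilinear polynomials
$$t_1,\qquad t_1-2\tilde g(t),\qquad t_1\pm2L(t_i-t_1)\quad(1\le i\le d).$$
The state stores the bits, and step $d$ pays the selected polynomial evaluated at them. With $\delta=\max_i|t_i-t_1|$, the agent guarantees exactly
$$t_1-2\max\{0,\ \tilde g(t),\ L\delta\}.$$
This equals $x$ when all $t_i=x$. It never exceeds $x$, because $t_1>x$ implies $t_1-x\le g(t_1)\le\tilde g(t)+L\delta$.

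**(b) Values are left-c.e.** Fix $\sigma$. The functions $f_N(\pi)=\mathbb E^{\sigma,\pi}[\mathsf{Tot}_N]$ are continuous on the compact product space of environment strategies, and they increase to $\mathbb E^{\sigma,\pi}[\mathsf{Tot}]$.

If $c=\sup_N\min f_N$ is finite, the sets $\{f_N\le c\}$ are nonempty, compact and nested, so they share a point. Thus $\inf_\pi\mathbb E^{\sigma,\pi}[\mathsf{Tot}]=\sup_N\min f_N$, which is also clear if $c=\infty$. Taking the supremum over $\sigma$ gives
$$\mathsf{Val}(\mathbb E,\mathsf{Tot})=\sup_N\mathsf{Val}(\mathbb E,\mathsf{Tot}_N).$$
By (a), the left cut of this number is computably enumerable.

**Left-c.e. reals are values.** Since rewards can be scaled, it suffices to realize $2+x$ for every left-c.e. $x\in[0,1]$. By slowing down an enumeration, we obtain nonnegative rationals $x_m\uparrow x$ computable in time polynomial in $m$.

Let $D=\{0,1,\#\}$. The language $P$ looks only at the letters of $D$. It accepts every binary word $w$, it accepts $w\#$ if $\mathrm{val}_2(w)\le x_{|w|}$, and it accepts nothing else. The environment selects either a test of Lemma 2 or a *reading mode*.

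- A test that ends with score $s$ pays $3+s$. If an answer shows $\#$ in a round that was not declared last, the test is cut short and pays $3$.
- The reading mode repeats a fixed question. As long as it has stored no digit, it stores the binary digit just shown with probability $\frac12$. When $\#$ is shown, it ends and pays $2$ plus the stored digit, if there is one.

A disagreement pays $0$, and no play earns more than $4$.

For the lower bound, take an accepted $w\#$ and the table of Lemma 2(a) for depth $|w|+1$. Every mode ends by that round. Tests pay $3$ in expectation, and reading pays $2+\mathrm{val}_2(w)\le3$. These guarantees approach $2+x$.

For the upper bound, round $\sigma$ to a table $F$. By Lemma 1, the expected return given a deviation is at most $2$.

If $F$ never shows $\#$, it earns $0$ in the reading mode, so $\sigma$ earns at most $2$ there. Otherwise, let $n$ be the least depth at which some answer of $F$ shows $\#$. Under $F$, no test that ends by round $n$ is cut short.

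- If $F$ fails by round $n$, the failed test pays it $2$. So $\sigma$ earns at most $2$ against that script.
- Otherwise $F$ presents an accepted word $w\#$, by Lemma 2(b). Reading pays $F$ at least $2$ on every play, and $2+\mathrm{val}_2(w)$ in expectation. Deviations cannot increase this expectation, so $\sigma$ earns at most $2+x$. ∎

### B.2 Proof of Theorem 2

**Values are left-$\mathsf{NE}$.** Fix $\mathcal M$. Let $H=\max|r|/(1-\gamma)$ and $\varepsilon=2^{-n}/4$. Choose $N=O(n)$ with $\gamma^NH\le\varepsilon$, and $k=O(n)$ with $2HN|A|2^{-k}\le\varepsilon$.

The machine guesses $\sigma$ on histories of length at most $N$, with probabilities that are multiples of $2^{-k}$. It outputs $m(\sigma)-\varepsilon$, where
$$m(\sigma)=\min_\pi\mathbb E^{\sigma,\pi}\Bigl[\sum_{t<N}\gamma^tr_t\Bigr].$$
Every output is at most the value. Rounding a strategy to this grid changes the law of the first $N$ steps by at most $N|A|2^{-k}$ in total variation. So the largest output is within $3\varepsilon$ of the value.

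It remains to compute $m(\sigma)$. Let $h$ be an environment history at time $t$, and let $\mu$ be a weight function on the play prefixes that produce $h$. Let $J(h,\mu)$ be the least possible contribution of these prefixes to steps $t,\dots,N-1$. It is $0$ for $t=N$. The environment's choices after different extensions of $h$ are independent, so for $t<N$,
$$J(h,\mu)=\min_{p\in\mathcal P}\Bigl(\gamma^t\rho(\mu,p)+\sum_{o\in\mathcal O_{\mathsf e}}J(ho,\mu_{p,o})\Bigr).$$
Here $\rho(\mu,p)$ is the weighted reward of step $t$ under $\sigma$ and $p$, and $\mu_{p,o}$ gives the weights of the one-step extensions with observation $o$. Both are affine in $p$.

Each $J(ho,\cdot)$ is an infimum of linear functions, hence concave. So the minimum is attained at one of the constantly many vertices of $\mathcal P$. The recursion has $2^{O(N)}$ calls, each handling $2^{O(N)}$ rationals of polynomial length. The total time is $2^{O(n)}$.

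**Left-$\mathsf{NE}$ reals are values.** Adding a constant to all rewards shifts the value, so let $x\in[0,1]$. Choose an integer $B\ge\gamma^{-3}$, and put $\lambda=1/(B\gamma^3)\le1$ and $D=\{0,\dots,B-1\}$.

The machine for $P$ looks only at the digits $y_1\cdots y_m$. It runs the machine for $x$ with precision at least $B^{-m}$, obtains a rational $q$, and accepts if $\mathrm{val}_B(y_1\cdots y_m)\le q+B^{-m}$. Thus $P\in\mathsf{NE}$, and
$$\mathrm{val}_B(y_1\cdots y_m)\le x\ \Longrightarrow\ \text{accepted}\ \Longrightarrow\ \mathrm{val}_B(y_1\cdots y_m)\le x+B^{-m}.\tag{2}$$

In step $0$ the environment names a test. The play enters that test or a reading mode, each with probability $\frac12$.

- A test that ends in round $n$ with score $s$ pays $4Bs$ in step $3n$.
- The reading mode repeats a fixed question. If the answer in round $n$ shows $y_n$, it pays $2\lambda y_n$ in step $3n$. It then continues with probability $\lambda$.

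Let $H$ be the largest absolute value of these rewards, divided by $1-\gamma$. A disagreement pays $-3H$.

For a table that shows the digits $y$ in the reading mode, this mode contributes
$$\tfrac12\sum_{n\ge1}\lambda^{n-1}\gamma^{3n}\,2\lambda y_n=\mathrm{val}_B(y).$$

*Lower bound.* Let $y$ be a base-$B$ expansion of $x$. By (2), it gives a claim that is correct to every depth. The table of Lemma 2(a) earns $x$ from reading and $0$ from the tests, against every environment strategy.

*Upper bound for tables.* Suppose that $F$ never fails. Then $\mathrm{val}_B(y)\le x$, by Lemma 2(b) and (2). The environment holds $F$ to this amount by never ending its test.

Otherwise, let $n$ be the first round in which $F$ fails. Lemma 2(b) for depth $n-1$, together with (2), gives
$$\mathrm{val}_B(y)\le x+2B^{-(n-1)}.$$
This bound is trivial for $n=1$. The failed test contributes $-2B\gamma^{3n}\le-2B^{-(n-1)}$. So some script again holds $F$ to at most $x$.

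*Upper bound for all strategies.* Round $\sigma$ to $F$ and use the script found for $F$. Suppose that the first deviation is in round $n$. The two plays have the same rewards before step $3n$. From that step on, $F$ earns at least $-\gamma^{3n}H$. By Lemma 1, $\sigma$ earns in expectation at most
$$\gamma^{3n}\bigl(\tfrac12(-3H)+\tfrac12H\bigr)=-\gamma^{3n}H.$$
So $\sigma$ earns no more than $F$, and the value is $x$. ∎

### B.3 Proof of Theorem 3

Let $v$ and $\beta$ witness the monotone profile. Choose rationals $0<a<b<1$ with $\beta(a)<\beta(b)$. Divide $[a,b]$ into equal parts of length $\delta\le\min\{a/2,\,1-b\}$. One part $[p_0,p_0+\delta]$ satisfies
$$\beta(p_0)<\beta(p_0+\delta),\qquad p_0+2\delta\le\min\{1,\,2p_0\}.$$
For $w\in\{0,1\}^\omega$, put $p(w)=p_0+\delta\,\mathrm{val}_2(w)$.

**Lemma B.1.** From a $\Sigma^1_2$ definition of $C\subseteq\{0,1\}^\omega$ one can compute an RPOMDP with the following properties.

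(i) For every $w\in C$ there is a table against which every environment strategy gives $\mathsf{LimAvg}$ a law $\mathsf{Ber}_v(p)$ with $p\ge p(w)$.

(ii) Against every agent strategy, some script gives $\mathsf{LimAvg}$ a law $\mathsf{Ber}_v(p)$, where $p\le p_0$ or $p\le p(w)$ for some $w\in C$.

*Proof.* Write $C$ in the form (1). Let $D=\{0,1\}^2$, so that $y$ is a pair $(w,Z)$.

*The language.* Consider a process that receives $(y_n,u_n)$ in round $n$ and outputs one bit per round. It runs through stages $m=0,1,\dots$, each with three parts.

1. Evaluate $R(w|_m,Z|_m,f|_m)$, performing one machine step per round and outputting $1$. If $R$ holds, output $1$ forever.
2. If the current round is $t$, output $0$ for the next $t^2$ rounds.
3. Let the next entry of $f$ be the number of zeros that arrive in $u$ before the next one. Output $1$ meanwhile.

Stage $m$ starts after round $m$, so the prefixes it needs are available. Let $P$ consist of the records whose $z$-bits are the outputs of this process. Then $P$ is decidable in polynomial time.

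If $\forall f\,\exists m\,R$ holds for $(w,Z)$, the output is eventually $1$ for every $u$. Indeed, the process either finds $R$ true or remains forever in part 3. Otherwise, take an $f$ for which $R$ is always false, and a $u$ that supplies this $f$. Part 2 then occurs infinitely often, so the averages of the outputs have lower limit $0$.

*The model.* There are two sinks, which pay $v$ and $0$ per step. To end with *prize* $p$ means to enter the first sink with probability $p$, and the second otherwise. A disagreement has prize $0$. The environment selects one of three kinds of mode.

- A test pays $v$ per step while it lasts. If it ends with score $s$, its prize is $p_0+\delta(1+s)$.
- The reading mode repeats a fixed question and ends after each round with probability $\frac12$. If it ends in round $n$ with $w_n$ shown, its prize is $p_0+\delta w_n$.
- In the *branch mode*, which ends only by a disagreement, the environment chooses the bit $u_n$ carried by each question. If the answer in round $n$ shows the bit $z_n$, every step of the next round pays $vz_n$.

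*Proof of (i).* Take a witness $Z$ for $w$, define $z$ by the process, and use the table of Lemma 2(a). Every play has average $0$ or $v$. The probability of $v$ is $1$ in the branch mode, at least $p_0+\delta$ in a test, and $p(w)$ in the reading mode. Any mixture of these is at least $p(w)$.

*Proof of (ii).* Round $\sigma$ to $F$. All prizes other than that of a disagreement lie in $[p_0,2p_0]$. Consider the reading mode, or a script that ends its test. By Lemma 1, the expected prize given a deviation is at most $p_0$. So in these cases $\sigma$ has a Bernoulli law whose parameter is at most that of $F$.

If $F$ fails in some round, we obtain $p\le p_0$. Otherwise $F$ presents a correct claim with $y=(w,Z)$. If $w\in C$, the reading mode gives $p\le p(w)$.

If $w\notin C$, the environment selects the branch mode and a sequence $u$ along which the averages of $z$ have lower limit $0$. By Lemma 1, the probability that $k$ deviations occur and none is a disagreement is at most $2^{-k}$. So almost surely there is a disagreement, or there are only finitely many deviations. In both cases $\mathsf{LimAvg}=0$, so $p=0$. ∎

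**Hardness.** Let $L\subseteq\mathbb N$ be $\Sigma^1_2$. Given $e$, apply Lemma B.1 to $C=\{w:e\in L\}$, whose definition is computable from $e$. If $e\in L$, then (i) with $w=11\cdots$ shows that the value is at least $\beta(p_0+\delta)$. If $e\notin L$, then (ii) shows that it is at most $\beta(p_0)$. Any rational strictly between these two numbers serves as the threshold for both problems. This proves (a).

**Upper bound.** Let $\Psi$ be standard, and put $Y_{m,k}=\min_{m\le n\le k}\mathsf{Tot}_n/n$. By continuity under bounded convergence,
$$\Psi(\mathsf{LimAvg})=\lim_m\lim_k\Psi(Y_{m,k})$$
for every $(\sigma,\pi)$.

Strategies are countable families of reals, so they can be coded by infinite sequences, and being a valid code is an arithmetical condition. Each $\Psi(Y_{m,k})$ is computable from $\mathcal M$ and these codes. Hence $\Psi(\mathsf{LimAvg})\ge q'$ is an arithmetical condition on $(\mathcal M,\sigma,\pi,q')$. Now
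$$\mathsf{Val}>q\iff\exists q'\in\mathbb Q\ \exists\sigma\ \forall\pi\colon\ \Psi(\mathcal L^{\sigma,\pi}_{\mathsf{LimAvg}})\ge q'>q,$$
which is $\Sigma^1_2$ in $(\mathcal M,q)$. The condition $\mathsf{Val}\ge c$ says that $\mathsf{Val}>q$ for all rationals $q<c$, so it is $\Sigma^1_2$ as well.

**Left-$\Sigma^1_2$ reals are values.** Let $\Psi$ be standard and let $x$ be left-$\Sigma^1_2$. Adding a rational to all rewards adds it to the value, so we may assume $\beta(p_0)<x<\beta(p_0+\delta)$. The set
$$C=\{w:\ \beta(p(w))<q<x\text{ for some }q\in\mathbb Q\}$$
is $\Sigma^1_2$, because $\beta$ is computable. By Lemma B.1(ii), the value is at most $x$. By (i), it is at least $\sup_{w\in C}\beta(p(w))$, which equals $x$ by the intermediate value theorem. ∎

### B.4 Proofs of the Corollaries

**Corollary 1.** By diagonalization, there is a set $T$ of positive integers whose unary encoding is decidable in time $2^{O(n)}$ but not in time $O(2^{3kn})$. The number $\sum_{n\in T}4^{-n}$ is left-$\mathsf{NE}$, so it is a discounted value. An approximation within $4^{-n-1}$ determines whether $n\in T$. An algorithm with running time $O(\varepsilon^{-k})$ would therefore contradict the choice of $T$. ∎

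**Corollary 2.** By [1, Theorem 1], every alternating-control POSG has the same values as some RPOMDP. Conversely, every RPOMDP yields such a game with the same achievable laws up to a rational factor. The factor is:

- $1$ for $\mathsf{Tot}$, and for $\mathsf{Tot}_N$ with the horizon doubled;
- $\frac12$ for $\mathsf{LimAvg}$;
- $\gamma$ when passing from $\mathsf{Disc}_{\gamma^2}$ to $\mathsf{Disc}_\gamma$.

Rescaling the rewards removes it.

In our three infinite-horizon constructions, tables attain or approach the value. The three upper-bound proofs apply unchanged when $\sigma$ ranges over deterministic strategies. ∎

### B.5 Proof of Theorem 4

Deterministic strategies suffice for expected discounted reward in a POMDP, so it is irrelevant whether the agent is told its actions. For the upper bound, truncate after $O(n)$ steps and evaluate the tree of actions and observations depth first. This takes polynomial space.

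Now let $x$ be approximable in space $n^{o(1)}$. We may assume $x\in[0,1]$.

**Step 1: digits.** Let $B$ be a power of two, fixed in Step 5. Put $N_0=0$, and for $t\ge1$ let $N_t$ be the computed integer with $|N_t-B^tx|\le1$. The digits $y_t=N_t-BN_{t-1}$ satisfy
$$|y_t|\le B+1,\qquad \sum_{t\ge1}y_tB^{-t}=x.$$

The digit $y_t$ is determined by $N_t$ and $N_{t-1}$ modulo $8B$. So the predicate $a=y_t$, with $t$ in binary, is decidable in space $t^{o(1)}$. Space $s$ can be simulated in alternating time polynomial in $s$ [23]. Hence a one-tape alternating machine decides this predicate, with all computations halting in $O(t^{1/3})$ steps. Its tape alphabet can be chosen independently of $B$.

**Step 2: the referee.** In every step the agent chooses an action and then observes a fair coin. The *transcript* is the sequence of actions and coins. A deterministic finite automaton, the *referee*, reads the transcript.

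The referee writes words over $\{1,\dots,g\}$, at most one symbol per step. To read back the word $U$ that it has just completed, it starts a *sweep*. The agent then recites symbols $V_1,V_2,\dots\in\{0,\dots,g\}$, one per step, and the sweep ends at the first $0$. Meanwhile the referee begins its next word. We pad finite words with zeros, and call the sweep *faithful* if $V=U$.

The referee proceeds as follows.

1. It writes ones, stopping after each with probability $\frac12$. It thus writes $1^t$, in steps $0,\dots,t-1$, with probability $2^{-t}$.
2. In step $t$, the agent names an integer $a$ with $|a|\le B+1$.
3. The referee converts $t$ to binary. Each sweep halves the block of ones and records its parity. This takes at most $2t+O(\log^2t)$ steps.
4. It simulates the alternating machine on $(t,a)$, using $O(1)$ sweeps per machine step. The agent makes the existential choices and coins make the universal ones. This takes $O(t^{2/3})$ steps.

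If all sweeps are faithful, the referee accepts or rejects by step $T=4t+c$. The constant $c$ depends on $B$, but $g$ does not. Fix an integer $h\ge\max\{2g+1,\,1/\gamma\}$.

**Step 3: payable functions.** Call a function of finite transcripts *payable* if it is the expected output of a finite probabilistic automaton with rational probabilities and outputs. A POMDP can run this automaton in its hidden state and pay the output. The hidden state never affects the transcript, so the expected reward given the transcript is the value of the function.

Functions computed by deterministic finite automata are payable. Sums and products of payable functions are payable, by running independent automata. We need two further examples.

- Let $\rho\in[0,1]$ be rational, and let $m$ count the steps since a signal of the referee. Then $\rho^m$ is payable, using a flag that survives each step with probability $\rho$.
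- The number $\mathrm{val}_h(U)$ is payable for a word $U$ that is being written or recited. While no symbol is stored, the automaton stores the current symbol with probability $1-1/h$. It outputs the stored symbol divided by $h-1$, or $0$ if there is none. It can keep this state throughout the following sweep.

**Step 4: fines.** Consider a sweep in which $V_m$ is recited in step $\tau+m$. Put $d_m=\mathrm{val}_h(U)-\mathrm{val}_h(V_1\cdots V_m)$, so that $d_{m-1}=d_m+V_mh^{-m}$. The fine in step $\tau+m$ is
$$\mathbf 1[m=1]\,\gamma^{-1}d_0^2\ -\ (\gamma h)^{-m}\,V_m\,(d_{m-1}+d_m).$$
It is payable by Step 3. Since $d_m^2-d_{m-1}^2=-h^{-m}V_m(d_{m-1}+d_m)$, the discounted fines of the sweep add up to
$$\gamma^\tau\bigl(\mathrm{val}_h(U)-\mathrm{val}_h(V)\bigr)^2\ \ge\ 0,$$
even if the sweep never ends.

This sum is $0$ for a faithful sweep. If $U$ and $V$ first differ at position $m$, then
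$$|\mathrm{val}_h(U)-\mathrm{val}_h(V)|\ \ge\ h^{-m}\Bigl(1-\frac g{h-1}\Bigr)\ \ge\ \tfrac12h^{-m}.$$
So the sum is at least $\frac14h^{-2(\tau+m)}$. We also impose a fine of $1$ in the step in which the referee rejects.

**Step 5: the value.** Choose $B\ge2(2h^2)^4$, and then $K=8(B+1)(2h^2)^c$. The POMDP charges $K$ times the fines. In step $t$ it also pays $a\,(2/(\gamma B))^t$, which is payable because $\gamma B\ge2$.

Condition on $t$. The discounted payment for the digit is $a(2/B)^t$. An agent that names $y_t$, recites faithfully and follows an accepting strategy of the alternating machine pays no fine. It earns $y_t(2/B)^t$. No agent that names $y_t$ earns more, since the total fine is nonnegative.

Suppose that a deterministic agent names $a\ne y_t$. The universal player of the alternating machine then has a rejecting strategy. With probability at least $2^{-T}$, the coins follow it for as long as the recitation is faithful. In that event, by step $T$ the agent has recited a wrong symbol or has been rejected. Its expected charge is therefore at least
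$$\tfrac K4(2h^2)^{-T}\ \ge\ 2(B+1)(2/B)^t\ \ge\ (a-y_t)(2/B)^t.$$

So the optimal expected return given $t$ is $y_t(2/B)^t$. The value is
$$\sum_{t\ge1}2^{-t}\,y_t\,(2/B)^t=x.\qquad∎$$
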